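# A Sard theorem for quantile functions and applications in chance constrained optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** We prove a Sard theorem for the Clarke critical values of Lipschitz mappings whose components are quantiles of smooth families of functions. The random parameter ranges over a compact connected manifold and has a positive density. The data are of class $C^k$, where $k$ depends only on the dimensions but is not computed. No nondegeneracy of the level sets is assumed. In contrast, the median of the maximum of two $C^\infty$ functions, under the uniform law on a cube, can have a set of Clarke critical values of positive measure. Under the assumptions of the theorem, programs with individual chance constraints satisfy a constraint qualification at every feasible point, for almost every right-hand side.

**Key words** Sard theorem, quantile, value-at-risk, Clarke subdifferential, chance constraint.

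**AMS Subject Classification** *Primary* 49J52; *Secondary* 58K05, 90C15, 14P10.

## 1 Introduction

By Sard's theorem [12], almost every point of $\mathbb R^p$ is a regular value of a sufficiently differentiable mapping $f:\mathbb R^n\to\mathbb R^p$. For Lipschitz mappings, with criticality understood in the sense of Clarke, this fails already when $n=p=1$. It does hold for definable functions [4], and for continuous selections from a compact countable family of smooth functions [1, 2]. Barbet, Dambrine, Daniilidis and Rifford also proved it for the minimum of a smooth family over a compact manifold [2, Theorem 1]. In [2, Section 4.2] they applied their result on selections to programs with countably many constraints, a fixed number of which may be violated.

Suppose now that the constraints $\phi(z,q)\le r$ are indexed by a manifold $\mathcal N$, and that a fixed *proportion* of them may be violated. Given a probability measure $\mu$ on $\mathcal N$ and $\alpha\in(0,1)$, the relevant function is the *quantile*, or value-at-risk,
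$$Q_\alpha[\phi](z):=\min\big\{r\in\mathbb R:\ \mu\{q\in\mathcal N:\phi(z,q)\le r\}\ge\alpha\big\}.\tag{1.1}$$
It is locally Lipschitz as soon as $\phi$ is locally Lipschitz in $z$, uniformly in $q$. Does it satisfy the Sard theorem?

To our knowledge this question has not been considered for smooth data. For analytic data, a positive answer follows from [4] and the definability of subanalytic volumes [6]. If $r=Q_\alpha[\phi](z)$ is a regular value of $\phi(z,\cdot)$, the gradient of the quantile is the conditional expectation of $\nabla_z\phi$ on the level set $\{\phi(z,\cdot)=r\}$, see [7, 9, 14]. However, this regularity can fail for every $r$. Moreover, such a gradient involves a whole hypersurface, so the reduction of [2] to finitely many stationary indices is not available.

Our main result answers the question positively, also for mappings. Manifolds are of class $C^\infty$ and may have boundary and corners, so balls and cubes are included.

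**Theorem 1** (Sard for quantiles). *Let $n\ge p\ge1$, $\ell\ge1$ and $\varepsilon\in(0,1)$. There is an integer $k=k(n,\ell,\varepsilon)$ with the following property. Assume that*

- *$\mathcal N$ is a compact connected manifold of dimension $\ell$;*
- *$\mu$ is a probability measure on $\mathcal N$ with an everywhere positive density of class $C^k$;*
- *$\phi^1,\dots,\phi^p:\mathbb R^n\times\mathcal N\to\mathbb R$ are of class $C^k$, and $\alpha_1,\dots,\alpha_p\in(0,1)$.*

*Set $f=(Q_{\alpha_1}[\phi^1],\dots,Q_{\alpha_p}[\phi^p])$, and let $\operatorname{Crit}f$ be its set of Clarke critical points. Then, for every bounded $\mathcal K\subset\mathbb R^n$, the set $f(\mathcal K\cap\operatorname{Crit}f)$ has upper box dimension at most $p-1+\varepsilon$. In particular, $f(\operatorname{Crit}f)$ is null in $\mathbb R^p$.*

For $C^\infty$ data the critical values therefore have Hausdorff dimension at most $p-1$. Notice that the statement holds for every choice of the levels $\alpha_i$.

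A *joint* chance constraint asks that several inequalities hold simultaneously with a given probability. It corresponds to the quantile of a finite maximum. In view of the results on selections in [1, 2], one might expect Theorem 1 to extend to this case. It does not.

**Theorem 2** (Failure for joint constraints). *Let $\mu$ be the Lebesgue measure on $[0,1]^3$. There are $C^\infty$ functions $\phi^1,\phi^2:\mathbb R\times[0,1]^3\to\mathbb R$ such that the Clarke critical values of $Q_{1/2}[\max\{\phi^1,\phi^2\}]$ form a set of positive measure.*

Our proof does not give an explicit value of $k$ in Theorem 1. The next result shows that $k$ must grow with $\ell$ even for one variable, and that neither compactness nor positivity of the density can be dropped.

**Proposition 3** (Role of the assumptions). *In each of the following settings there is a Lipschitz quantile function of one variable whose Clarke critical values form a set of positive measure:*

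(i) *$\mu$ is the Lebesgue measure on $[0,1]^\ell$, $\ell\ge2$, and $\phi$ is of class $C^{\ell-1}$;*

(ii) *$\mu$ is the standard Gaussian measure on $\mathbb R$, and $\phi$ is of class $C^\infty$;*

(iii) *$\mu$ is a suitable measure with full support and $C^\infty$ density on a compact interval, and $\phi$ is of class $C^\infty$.*

Like [2], the proof of Theorem 1 starts from Yomdin's method of polynomial approximation [17]. The new difficulty is that the volume of a sublevel set is unstable under approximation: where a function is almost constant, a tiny perturbation can change this volume by a large amount. We show that, for the sublevel sets that matter, the Poincaré inequality forces each such region to lie almost entirely inside or outside the set, and that the sign of the function at the edge of the region decides which. These sets can then be recovered semialgebraically from the approximating polynomials. This is the step that fails for a maximum of two functions. A cylindrical version of the Yomdin–Gromov lemma [8, 10] then provides vector fields which move the level sets while almost preserving the enclosed measure.

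Section 2 contains the notation and three lemmas. The results stated above are proved in Section 3. Section 4 deals with optimality conditions for chance constrained programs.

## 2 Preliminaries

### 2.1 Notation

We write $\mathcal L$ for the Lebesgue measure and $\mathcal T=[0,1]^\ell$. For a locally Lipschitz function $f$, we denote by $\partial^Cf(z)$ its Clarke subdifferential and by $f^\circ(z;\cdot)$ the support function of this set [5]. A point $z$ is *Clarke critical* for a mapping $f=(f^1,\dots,f^p)$ if the generalized Jacobian at $z$ contains a matrix of rank less than $p$. The rows of such a matrix belong to the sets $\partial^Cf^i(z)$. Hence $\operatorname{Crit}f$ is contained in
$$\widetilde{\operatorname{Crit}}f:=\{z:\text{ there are linearly dependent }\zeta_1\in\partial^Cf^1(z),\dots,\zeta_p\in\partial^Cf^p(z)\}.$$
We shall prove Theorem 1 for this larger set. A similar enlargement is used in [2, Section 3.3].

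Given $(\mathcal N,\mu)$ as in Theorem 1, fix finitely many smooth embeddings $\chi_c:\mathcal T\to\mathcal N$ such that the interiors of their images, relative to $\mathcal N$, cover $\mathcal N$. For a function $\psi$ on $\mathcal N$ put $\psi_c=\psi\circ\chi_c$. A partition of unity subordinate to this open cover gives nonnegative functions $w_c\in C^k(\mathcal T)$ such that, for all $\psi\ge0$,
$$\int\psi\,d\mu=\sum_c\int_{\mathcal T}\psi_cw_c\,dq,\qquad\int_{\mathcal T}\psi_c\,dq\le C\int\psi\,d\mu.\tag{2.1}$$
The inequality uses the positivity of the density. A *tangent field* is a smooth vector field on $\mathcal T$ which is tangent to every face of $\mathcal T$.

### 2.2 Preliminary results

**(Semialgebraic sets)** A subset of $\mathbb R^d$ has *complexity at most* $\Delta$, where $\Delta\ge2$, if it is a Boolean combination of sets $\{g>0\}$ for polynomials $g$ whose degrees add up to at most $\Delta$. We use the standard uniform finiteness properties: a semialgebraic map of bounded complexity has a section of bounded complexity, and on any line its coordinates are piecewise monotone with a bounded number of pieces. We also need three quantitative facts.

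**Fact A** (Quantifier elimination, [3, Chapter 14]). A set defined from sets of complexity at most $\Delta$ by a fixed first-order formula, possibly with real parameters, has complexity at most $\Delta^a$. The exponent $a$ depends only on the formula.

**Fact B** (Tubes, [16]). Let $S\subset\mathbb R^d$ be bounded, of complexity at most $\Delta$. For $\delta\in(0,1]$, the $\delta$-neighborhood of $\partial S$ has measure at most $C\Delta^d\delta$, where $C$ depends only on $d$ and on a bound for the diameter of $S$.

(The result of [16] applies because $\partial S$ lies in the zero set of a nonzero polynomial of degree at most $\Delta$.)

A *basic cell* is a product of factors $\{0\}$ and $(0,1)$. A continuous map on a basic cell is *cellular* if its $j$-th coordinate depends only on the first $j$ variables and is strictly increasing in the $j$-th. A *cylindrical $C^m$ parametrization* of $(0,1)^d$ is a cylindrical cell decomposition, together with a cellular bijection onto each cell from the basic cell of the same type, such that:

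- these maps are of class $C^m$, and their partial derivatives up to order $m$ are bounded by $m!$;
- if two cells have the same projection to the first $j$ coordinates, their maps have the same first $j$ components.

**Fact C** (Novikov–Zack, [10, Theorem 1.19], semialgebraic case). There is $a=a(d,m)$ such that any $N$ subsets of $(0,1)^d$ of complexity at most $\Delta$ are unions of cells of one cylindrical $C^m$ parametrization with at most $(N\Delta)^a$ cells.

By rescaling, Fact C holds in any bounded open box, with derivative bounds depending on the box.

Our first lemma is a variant of Yomdin's quantitative Sard theorem [17].

**Lemma 4** (Right inverses along approximate level sets). *Let $m\ge2$ and $L\ge1$. Let $R:(0,1)^d\to\mathbb R^p$ and $W_1,\dots,W_N:(0,1)^d\to\mathbb R$ have $C^m$ norms at most $C_0$. Then there is a set $\Sigma\subset\mathbb R^p$, covered by $CL^{p-1+2d/(m-1)}$ cubes of side $1/L$, such that whenever $R(t)\notin\Sigma$ there is a linear map $\Xi:\mathbb R^p\to\mathbb R^d$ with*
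$$\|\Xi\|\le L,\qquad\|DR(t)\Xi-I\|\le\frac CL,\qquad\|DW_j(t)\Xi\|\le\frac CL\quad\text{if }|W_j(t)|\le L^{-2}.\tag{2.2}$$
*The constant $C$ depends only on $d,p,m,N,C_0$.*

**Proof.** Divide $(0,1)^d$ into at most $CL^{2d/(m-1)}$ cubes of side at most $L^{-2/(m-1)}$. On each cube $B$, the Taylor polynomials $\tilde R,\tilde W_j$ of degree $m-1$ approximate $R,W_j$ within $C_1L^{-2}$ in $C^1$ norm. For $J\subset\{1,\dots,N\}$, let $S=S(B,J)$ be the set of $t\in B$ such that $|\tilde W_j(t)|\le(1+C_1)L^{-2}$ for $j\in J$, and such that no $\Xi$ satisfies
$$D\tilde R(t)\Xi=I,\qquad\|\Xi\|\le L,\qquad\|D\tilde W_j(t)\Xi\|\le1/L\quad(j\in J).\tag{2.3}$$
This set has bounded complexity. Choose a section $\sigma:\tilde R(S)\to S$ of $\tilde R$ of bounded complexity, and put
$$\Theta=\big(\sigma,\ (L^2\,\tilde W_j\circ\sigma)_{j\in J}\big).$$
The map $\Theta$ is bounded and has bounded complexity. Integration along coordinate lines gives $\int_{\tilde R(S)}\|D\Theta\|\le C$.

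Almost every point of $\tilde R(S)$ is an interior point at which $\sigma$ is differentiable. There $D\sigma$ is a right inverse of $D\tilde R$, so the failure of (2.3) gives $\|D\Theta\|>L$. Thus $\mathcal L(\tilde R(S))\le C/L$. A grid cube of side $1/L$ that meets $\tilde R(S)$ is contained in this set or meets its boundary. By Fact B, there are at most $CL^{p-1}$ such cubes.

Let $\Sigma$ be the closed $C_1L^{-2}$-neighborhood of the union of all the sets $\tilde R(S(B,J))$. If $t\in B$ and $R(t)\notin\Sigma$, take $J=\{j:|W_j(t)|\le L^{-2}\}$. Then $t\notin S(B,J)$, so (2.3) has a solution, and this solution satisfies (2.2). □

**(Subgradients of a quantile)** The next lemma replaces the conditional expectation formula at arbitrary, possibly degenerate, points. Its proof uses smoothed quantiles, a familiar device in chance constrained programming (see [11]).

**Lemma 5** (Multipliers). *Let $(\mathcal N,\mu)$ be as in Theorem 1, let $\phi$ be of class $C^1$, and let $f=Q_\alpha[\phi]$. For every bounded $\mathcal K\subset\mathbb R^n$ there is $C_0$ with the following property. Let $z\in\mathcal K$, $r=f(z)$, $\zeta\in\partial^Cf(z)$ and $e\in\mathbb R^n$, and write $\phi_c$ for $\phi_c(z,\cdot)$. Then there are $\kappa\in[0,C_0]$, Borel sets $\Omega_c\subset\mathcal T$, and nonnegative measures $\pi_c$ on $\{\phi_c=r\}\cap\operatorname{supp}w_c$ whose masses add up to one, such that:*

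(a) $\displaystyle\langle\zeta,e\rangle\le\sum_c\int\langle\nabla_z\phi_c,e\rangle\,d\pi_c$;

(b) $\displaystyle\int\langle\nabla_q\phi_c,X\rangle\,d\pi_c=\kappa\int_{\Omega_c}\operatorname{div}(w_cX)$ *for every tangent field $X$.*

*If $\kappa>0$, then in addition:*

(c) $\{\phi_c<r\}\subset\Omega_c\subset\{\phi_c\le r\}$ *and* $\sum_c\int_{\Omega_c}w_c=\alpha$;

(d) $\kappa\min\{\mathcal L(B\cap\Omega_c),\mathcal L(B\setminus\Omega_c)\}\le C_0\max_B\|\nabla_q\phi_c\|$ *for every closed cube $B\subset\mathcal T$.*

**Proof.** Let $H(t)=(1+\exp(-t))^{-1}$, so that $H'=H(1-H)$. For $\eta>0$ define $f_\eta$ by
$$\int H\Big(\frac{f_\eta(z)-\phi(z,q)}\eta\Big)\,d\mu(q)=\alpha.$$
By the implicit function theorem, $f_\eta$ is $C^1$ and its gradient is an average of $\nabla_z\phi$. The functions $f_\eta$ are therefore locally Lipschitz, uniformly in $\eta$. We have $\mu\{\phi(z,\cdot)\le r'\}<\alpha$ for $r'<f(z)$. Since $\mathcal N$ is connected and $\mu$ has full support, we also have $\mu\{\phi(z,\cdot)<r'\}>\alpha$ for $r'>f(z)$. Hence $f_\eta\to f$ locally uniformly as $\eta\to0$.

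Approximate the difference quotients defining $f^\circ(z;e)$ by those of $f_\eta$, and apply the mean value theorem. This gives $z_j\to z$ and $\eta_j\to0$ with
$$\langle\nabla f_{\eta_j}(z_j),e\rangle\to f^\circ(z;e)\ge\langle\zeta,e\rangle.$$
Set
$$h_j=H\Big(\frac{f_{\eta_j}(z_j)-\phi(z_j,\cdot)}{\eta_j}\Big),\qquad\nu_j=\frac{h_j(1-h_j)}{\eta_j},\qquad\kappa_j=\Big(\int\nu_j\,d\mu\Big)^{-1}.$$
Then
$$\nabla f_{\eta_j}(z_j)=\kappa_j\int\nabla_z\phi(z_j,\cdot)\,\nu_j\,d\mu,\qquad\nabla h_j=-\nu_j\nabla_q\phi(z_j,\cdot).\tag{2.4}$$
The Poincaré inequality on $\mathcal N$ gives $\int|h_j-\alpha|\,d\mu\le C/\kappa_j$. Since $t(1-t)$ is $1$-Lipschitz on $[0,1]$,
$$\alpha(1-\alpha)\le\int h_j(1-h_j)\,d\mu+\int|h_j-\alpha|\,d\mu\le\frac{\eta_j+C}{\kappa_j}.$$
Thus $\kappa_j\le C_0$ for large $j$. Along a subsequence, $\kappa_j\to\kappa$ and the measures $\kappa_j(\nu_j)_cw_c\,dq$ converge weakly to measures $\pi_c$ of total mass one. They have the required support, because $\nu_j\to0$ locally uniformly outside $\{\phi(z,\cdot)=r\}$.

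The first identity in (2.4) gives (a). The second, after an integration by parts, gives
$$\kappa_j\int_{\mathcal T}\langle\nabla_q\phi_c(z_j,\cdot),X\rangle(\nu_j)_cw_c=\kappa_j\int_{\mathcal T}(h_j)_c\operatorname{div}(w_cX).\tag{2.5}$$
If $\kappa=0$, this yields (b) for any choice of $\Omega_c$.

Suppose $\kappa>0$. By (2.4), $(h_j)$ is bounded in $W^{1,1}(\mathcal N)$, so a subsequence converges in $L^1$. Since $\int h_j(1-h_j)\,d\mu\to0$, the limit is the indicator function of a set $\Omega$. After modifying $\Omega$ on a null set, the sets $\Omega_c=\chi_c^{-1}(\Omega)$ satisfy (c), and (2.5) gives (b). Finally, let $\bar h_j$ be the mean of $(h_j)_c$ on $B$. The Poincaré inequality on $B$, together with (2.1) and (2.4), gives
$$\kappa_j\int_B|(h_j)_c-\bar h_j|\le C\max_B\|\nabla_q\phi_c(z_j,\cdot)\|.$$
Letting $j\to\infty$, and enlarging $C_0$, we obtain (d). □

**(Recovering a sublevel set)** Given $\delta\in(0,1)$, put
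$$s=\delta^{\ell+3},\qquad B_y=(1-\delta)y+\delta\mathcal T\quad(y\in\mathcal T).$$
Thus $B_y$ is a cube of side $\delta$, and $y\in B_y\subset\mathcal T$. For $P:\mathcal T\to\mathbb R$, let $E(P)$ be the set of $y\in\mathcal T$ for which there is $y'\in\mathcal T$ with
$$B_{y'}\cap\{P\le-2s\}\ne\emptyset,\qquad B_{y''}\cap\{P\ge2s\}=\emptyset\quad\text{for all }y''\in[y,y'].\tag{2.6}$$
In words, a straight tube leads from $y$ to a point where $P$ is clearly negative, and avoids the points where $P$ is clearly positive.

**Lemma 6** (Reconstruction). *Given $C_0$, there are $C,\delta_0>0$ such that the following holds for $\delta<\delta_0$. Let $\|u\|_{C^{\ell+3}(\mathcal T)}\le C_0$ and $|u-P|\le s$, where the sets $\{P\le-2s\}$ and $\{P\ge2s\}$ have complexity at most $\Delta$. Let $\Omega$ be a Borel set such that $\{u<0\}\subset\Omega\subset\{u\le0\}$ and*
$$\delta\min\{\mathcal L(B_y\cap\Omega),\mathcal L(B_y\setminus\Omega)\}\le C_0\max_{B_y}\|\nabla u\|\qquad(y\in\mathcal T).\tag{2.7}$$
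*Then one of the three sets $E\in\{\emptyset,\mathcal T,E(P)\}$ satisfies*
$$\Big|\int_\Omega\psi-\int_E\psi\Big|\le C\Delta^\ell\delta\,\|\psi\|_{C^1}\qquad\text{for all }\psi\in C^1(\mathcal T).\tag{2.8}$$

**Proof.** The function $\vartheta(y)=\delta^{-\ell}\mathcal L(B_y\cap\Omega)$ is continuous. Write it as $\int_{\mathcal T}\mathbf 1_\Omega((1-\delta)y+\delta v)\,dv$ and change variables for each fixed $v$. This shows that
$$\Big|\int_\Omega\psi-\int_{\mathcal T}\vartheta\psi\Big|\le C\delta\|\psi\|_{C^1}.\tag{2.9}$$

Call $B_y$ *flat* if $|u|\le3s$ on $B_y$. On a flat cube, compare $u$ with its Taylor polynomial of degree $\ell+2$. The equivalence of norms on the space of such polynomials gives $\|\nabla u\|\le C_1s/\delta$. By (2.7), it follows that $\min\{\vartheta(y),1-\vartheta(y)\}\le C_2\delta$. Call a flat cube *full* if $\vartheta(y)\ge1-C_2\delta$, and *empty* if $\vartheta(y)\le C_2\delta$. For small $\delta$ we have two rules.

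1. If $B_y$ is flat for all $y$ in a segment, these cubes are all full or all empty. This follows from the continuity of $\vartheta$.
2. A flat cube containing a point where $u\le-s$ is full, and one containing a point where $u\ge s$ is empty. Indeed, $u$ keeps its sign at distance less than $\delta/C_1$ from that point, hence on a fixed proportion of the cube.

If $|u|\le3s$ on $\mathcal T$, rule 1 and (2.9) give (2.8) with $E=\emptyset$ or $E=\mathcal T$.

Otherwise, choose $y_1$ with $|u(y_1)|>3s$, and take $E=E(P)$. By Fact B, for all $y$ outside a set of measure $C\Delta^\ell\delta$, the cube $B_y$ lies in one of the sets
$$\{P\le-2s\},\qquad\{P\ge2s\},\qquad\{|P|<2s\}.$$
By (2.9), it suffices to prove $|\vartheta(y)-\mathbf 1_E(y)|\le C_2\delta$ for such $y$. In the first case $\vartheta(y)=1$ and $y\in E$. In the second case $\vartheta(y)=0$ and $y\notin E$. In the third case $|u|<3s$ on $B_y$, and we must show that $y\in E$ if and only if $B_y$ is full.

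Let $y\in E$, and take $y'$ as in (2.6). Then $u<3s$ on all the cubes along $[y,y']$, and $\min_{B_{y'}}u\le-s$. Let $y''$ be the first point of this segment with $\min_{B_{y''}}u\le-s$. All the cubes along $[y,y'']$ are flat. The last one is full by rule 2, so $B_y$ is full by rule 1.

Conversely, let $B_y$ be full, and let $y'$ be the first point of $[y,y_1]$ with $\max_{B_{y'}}|u|=3s$. All the cubes along $[y,y']$ are flat, hence full. By rule 2 we have $u<s$, and so $P<2s$, on these cubes. It follows that $u=-3s$ at some point of $B_{y'}$, where then $P\le-2s$. Thus (2.6) holds. □

## 3 Proofs of the results

### 3.1 Proof of Sard for quantiles (Theorem 1)

Fix a bounded open box $U\subset\mathbb R^n\times\mathbb R^p$ containing $\mathcal K\times f(\mathcal K)$, and write its points as $x=(z,r)$. Choose an integer $m\ge2$ with $4n/(m-1)\le\varepsilon/2$. We assume $k\ge\max\{m,\ell+3\}$, and impose one more condition on $k$ below. Let $L$ be a large integer, and set
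$$\rho=L^{-3},\qquad\delta=L^{-8},\qquad s=\delta^{\ell+3}.$$
Constants $C$ may depend on all the data, including $k$ and $U$, but not on $L$ or on the cells and points under consideration.

*Step 1. Semialgebraic approximation.* For each pair $\iota=(i,c)$ put
$$u_\iota(x,q)=\phi^i_c(z,q)-r_i.$$
Replace $\phi^i_c$ by its Taylor polynomials of degree $k-1$ on a grid in the variables $(z,q)$, whose mesh is a small constant times $s^{1/k}$. We obtain a piecewise polynomial function $P_\iota$ on $U\times\mathcal T$ with $|u_\iota-P_\iota|\le s$. Its sublevel and superlevel sets have complexity at most $Cs^{-(n+\ell)/k}$. Put $E_\iota(x)=E(P_\iota(x,\cdot))$.

Let $C_3=1+\sqrt\ell\,\max_\iota\sup\|\nabla_qu_\iota\|$. In the box $U\times(-1,2)^\ell\times(-1,1)^\ell$, with variables ordered as $(x,y,v)$, consider the sets
$$\{y\in E_\iota(x)\},\qquad\{y+\rho v\in E_\iota(x)\},\qquad\{y\in\mathcal T,\ |P_\iota(x,y)|\le C_3\rho\},\qquad\{y_j=0\},\qquad\{y_j=1\},\tag{3.1}$$
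for all $\iota$ and $j$. Take a cylindrical $C^{m+1}$ parametrization in which each of them is a union of cells, as provided by Fact C.

Let $M$ bound the number of cells, and also the $\ell$-th powers of the complexities of all the sets introduced in this step. By Facts A and C we can take $M\le CL^{a/k}$, where $a$ depends only on $n,\ell,m$. We require $k\ge2a/\varepsilon$, so that
$$M\le CL^{\varepsilon/2}\le CL^{1/2}.\tag{3.2}$$

The projections of the cells to $U$ form a partition of $U$ into at most $M$ *base cells*. Fix one of them, with its parametrization
$$\gamma=(Z,R):(0,1)^d\to U,\qquad d\le n+p,$$
and define
$$V_\iota(t)=\int_{E_\iota(\gamma(t))}w_c\,dq.$$

*Step 2. Moving the level sets.*

**Lemma 7** (Transport). *We have $\|V_\iota\|_{C^m}\le CM$. Moreover, let $t_0\in(0,1)^d$, $x=\gamma(t_0)$, $\xi\in\mathbb R^d$ and $(\dot z,\dot r)=D\gamma(t_0)\xi$. There is a tangent field $X$, with $\|X\|_{C^j}\le C\rho^{-j}\|\xi\|$ for $j\le2$, such that for every $\iota=(i,c)$*
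$$\big|\langle\nabla_z\phi^i_c,\dot z\rangle+\langle\nabla_q\phi^i_c,X\rangle-\dot r_i\big|\le C\sqrt\rho\,\|\xi\|\quad\text{on }\{u_\iota(x,\cdot)=0\},\tag{3.3}$$
$$\Big|DV_\iota(t_0)\xi-\int_{E_\iota(x)}\operatorname{div}(w_cX)\Big|\le CM^2\rho\,\|\xi\|.\tag{3.4}$$

**Proof.** The cells in the variables $(x,y)$ lying over our base cell are parametrized by maps $(t,b)\mapsto(\gamma(t),\Gamma(t,b))$. Keep those contained in $\{y\in E_\iota(x)\}$ whose fibers have dimension $\ell$. The change of variables formula gives
$$\int_{E_\iota(\gamma(t))}\psi=\sum_\Gamma\int_{(0,1)^\ell}\psi(\Gamma(t,b))\,\det D_b\Gamma(t,b)\,db.\tag{3.5}$$
The sum has at most $M$ terms, so $\|V_\iota\|_{C^m}\le CM$.

Let $\mathcal G=\mathcal T\cap\rho\mathbb Z^\ell$. For $y\in\mathcal G$, write $y=\Gamma(t_0,b)$ using the cell that contains $(x,y)$, and put
$$Y_y(t)=\Gamma(t,b),\qquad\dot y=DY_y(t_0)\xi.$$
The point $(\gamma(t),Y_y(t))$ stays in this cell for all $t$. Choose a nonnegative $\beta\in C_c^\infty((-1,1)^\ell)$ whose integer translates add up to one, and set
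$$\beta_y(q)=\beta\Big(\frac{q-y}\rho\Big),\qquad X=\sum_{y\in\mathcal G}\beta_y\,\dot y.$$
The bounds on $X$ are immediate. On a face of $\mathcal T$, only the points $y$ of that face contribute to the sum. For these points $Y_y$ stays in the hyperplane of the face, by (3.1). Hence $X$ is a tangent field.

To prove (3.3), let $u_\iota(x,q)=0$ and $\beta_y(q)\ne0$. Then $\|q-y\|\le\sqrt\ell\rho$, so $|P_\iota(x,y)|\le C_3\rho$. By (3.1) this inequality, and the condition $y\in\mathcal T$, persist on the whole cell. The function $g(t)=u_\iota(\gamma(t),Y_y(t))$ therefore satisfies $|g|\le C\rho$ and $\|g\|_{C^2}\le C$ on $(0,1)^d$. Taylor's formula on coordinate segments of length $\sqrt\rho$ gives $\|Dg(t_0)\|\le C\sqrt\rho$. Replacing the point $y$ by $q$ in the derivatives of $u_\iota$ costs at most $C\rho\|\xi\|$, so
$$\big|D_xu_\iota(x,q)(\dot z,\dot r)+\langle\nabla_qu_\iota(x,q),\dot y\rangle\big|\le C\sqrt\rho\,\|\xi\|.$$
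Multiplying by $\beta_y(q)$ and summing over $y$ gives (3.3).

To prove (3.4), extend $w_c$ to a $C^1$ function on $\mathbb R^\ell$, and define
$$F_y(t,h)=\int_{E_\iota(\gamma(t))}(w_c\beta_y)(q-h)\,dq,\qquad I_y(t)=F_y(t,Y_y(t)-y).$$
By (3.5), $F_y$ is $C^1$ in $(t,h)$. Also $\sum_yF_y(t,0)=V_\iota(t)$. The chain rule gives
$$\sum_{y\in\mathcal G}DI_y(t_0)\xi=DV_\iota(t_0)\xi-\int_{E_\iota(x)}\operatorname{div}(w_cX).\tag{3.6}$$
On the other hand,
$$I_y(t)=\rho^\ell\int_{A_y(t)}w_c(y+\rho v)\beta(v)\,dv,\qquad A_y(t)=\{v\in(-1,1)^\ell:Y_y(t)+\rho v\in E_\iota(\gamma(t))\}.$$
The set $A_y(t)$ is the fiber of the second set in (3.1) over the point $(\gamma(t),Y_y(t))$. The analogue of (3.5) in the variable $v$ shows that $\|DI_y\|\le CM\rho^\ell$.

If the cube $y+\rho(-1,1)^\ell$ misses $\partial E_\iota(x)$, then $A_y(t_0)$ is empty or equal to $(-1,1)^\ell$. Since the decomposition is cylindrical, the same holds for all $t$, and $I_y$ is constant. By Fact B, at most $CM\rho^{1-\ell}$ points of $\mathcal G$ remain. Now (3.4) follows from (3.6). □

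*Step 3. The exceptional values.* Fix $i$. For each $c$, choose one of the three families $E_c(t)=\emptyset$, $E_c(t)=\mathcal T$, $E_c(t)=E_{(i,c)}(\gamma(t))$, and form the function
$$W(t)=\frac1M\Big(\sum_c\int_{E_c(t)}w_c-\alpha_i\Big).\tag{3.7}$$
As $i$ and these choices vary, we obtain a number of functions that does not depend on $L$. Their $C^m$ norms are bounded, by Lemma 7. Apply Lemma 4 to $R$ and to these functions. We obtain a set $\Sigma$ covered by $CL^{p-1+\varepsilon/2}$ cubes of side $1/L$.

**Claim.** If $L$ is large, $z\in\mathcal K$, $(z,f(z))=\gamma(t_0)$ and $f(z)\notin\Sigma$, then $z\notin\widetilde{\operatorname{Crit}}f$.

*Proof of Claim.* Take $\Xi$ as in (2.2). Let $\omega\in\mathbb R^p$ be a unit vector, and apply Lemma 7 with $\xi=\Xi\omega$. Then $\|\xi\|\le L$ and $\|\dot r-\omega\|\le C/L$.

Given $\zeta_i\in\partial^Cf^i(z)$, apply Lemma 5 to $f^i$ with $e=\dot z$. Its properties (a) and (b), together with (3.3), give
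$$\langle\zeta_i,\dot z\rangle\le\dot r_i+C\sqrt\rho\,L-\kappa\,\Phi,\qquad\text{where }\Phi=\sum_c\int_{\Omega_c}\operatorname{div}(w_cX).\tag{3.8}$$
If $\kappa<\delta$, then $|\kappa\Phi|\le C\delta\rho^{-1}L=CL^{-4}$.

If $\kappa\ge\delta$, properties (c) and (d) allow us to apply Lemma 6 to each $\Omega_c$. It provides sets $E_c\in\{\emptyset,\mathcal T,E_{(i,c)}(\gamma(t_0))\}$ for which (2.8) holds with error $CM\delta\|\psi\|_{C^1}$. Let $W$ be the corresponding function (3.7). Taking $\psi=w_c$ and using (c), we find $|W(t_0)|\le C\delta\le L^{-2}$. Hence $|DW(t_0)\xi|\le C/L$ by (2.2).

For the choices $E_c=\emptyset$ and $E_c=\mathcal T$, the corresponding term of (3.7) is constant and $\int_{E_c}\operatorname{div}(w_cX)=0$. For the third choice we have (3.4). Using also (2.8) with $\psi=\operatorname{div}(w_cX)$, and then (3.2), we get
$$|\Phi|\le M|DW(t_0)\xi|+CM^2\rho L+CM\delta\rho^{-2}L\le CL^{-1/2}.$$

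Recall that $\kappa\le C_0$ and $\sqrt\rho\,L=L^{-1/2}$. In both cases, (3.8) yields
$$\langle\zeta_i,DZ(t_0)\Xi\omega\rangle\le\omega_i+CL^{-1/2}.$$
The same holds for $-\omega$. If $A$ is the matrix with rows $\zeta_1,\dots,\zeta_p$, it follows that
$$\|A\,DZ(t_0)\,\Xi-I\|\le CL^{-1/2}<1.$$
Therefore $A$ has rank $p$. ♦

There are at most $M$ base cells. By the Claim and (3.2), the set $f(\mathcal K\cap\widetilde{\operatorname{Crit}}f)$ is covered by $CL^{p-1+\varepsilon}$ cubes of side $1/L$, for every large $L$. This proves the theorem. □

### 3.2 Proof of the failure for joint constraints (Theorem 2)

We begin with a construction on $[0,1]^\ell$ that will also serve in Section 3.3. Choose a smooth $\theta:[0,1]\to[0,1]$ equal to $1$ on $[0,0.6]$ and to $0$ on $[0.7,1]$. Put
$$\Lambda(z,q)=z+\theta(q_1)\big(q_1-\tfrac12-2z\big),\qquad\mathcal O=(0.7,1)\times(0,1)^{\ell-1}.$$
If $\psi$ vanishes outside $\mathcal O$, $|z|\le\frac1{20}$ and $-\frac1{10}\le\tau<0$, then
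$$\mathcal L\{\Lambda(z,\cdot)+\psi\le z+\tau\}=\tfrac12+2z+\tau+\mathcal L\{\psi\le\tau\}.\tag{3.9}$$
Indeed, outside $\mathcal O$ the inequality on the left means $q_1\le\frac12+2z+\tau$.

Now let $\ell=3$. We shall take $\phi^i=\Lambda+\psi^i$. The function $\psi^1$ creates a sequence of balls, and $\psi^2$ selects which of them are counted.

For small $c>0$, choose disjoint balls $B(a_j,2cj^{-2})\subset\mathcal O$, $j\ge1$. Let $\beta_j$ be rescaled copies of one nonnegative bump function, supported in these balls and equal to $1$ on $B(a_j,cj^{-2})$. Let $\varrho_j=\varrho\,2^{-j/3}$, with $\varrho$ so small that $\varrho_j<cj^{-2}$ for all $j$. The series
$$\psi^1(q)=\sum_{j\ge1}2^{-j/6}\big(\|q-a_j\|^2-\varrho_j^2\big)\beta_j(q)$$
converges in every $C^k$ norm. For $\tau<0$, the set $\{\psi^1\le\tau\}$ is a union of balls centered at the points $a_j$, of volumes
$$v_j(\tau)=\tfrac{4\pi}3\big(\varrho_j^2+2^{j/6}\tau\big)_+^{3/2}.$$
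Putting $v=\frac{4\pi}3\varrho^3$, we have $v_j(0)=2^{-j}v$ and $v_j'(0)=2\pi\varrho\,2^{-j/6}$. We decrease $\varrho$ so that $v<\frac1{10}$ and $\sum_jv_j'(0)<1$.

Let $K\subset(-v/2,0)$ be a Cantor set of positive measure. Since the dyadic numbers are dense, for every gap $G$ of $K$ there is a finite set $J_G$ of indices with
$$z_G:=-\tfrac12\sum_{j\in J_G}v_j(0)\in G.$$
Choose a nonnegative $b_G\in C_c^\infty(G)$ equal to $1$ near $z_G$, and define
$$\psi^2(z,q)=-\sum_G\epsilon_G\,b_G(z)\sum_{j\in J_G}\beta_j(q).$$
Here the numbers $\epsilon_G\in(0,\frac1{10})$ are so small that the series converges in every $C^k$ norm. Let $f$ be the median of $\max\{\phi^1,\phi^2\}=\Lambda+\max\{\psi^1,\psi^2\}$.

If $z\in K$, then $\psi^2(z,\cdot)=0$. For $\tau<0$, the measure in (3.9) equals $\frac12+2z+\tau<\frac12$. For $\tau=0$, the sublevel set contains all the balls $B(a_j,\varrho_j)$, and its measure is at least $\frac12+2z+v>\frac12$. Thus
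$$f(z)=z\qquad(z\in K).\tag{3.10}$$

If $z$ is near $z_G$ and $-\epsilon_G<\tau<0$, the measure in (3.9) equals
$$\tfrac12+2z+\tau+\sum_{j\in J_G}v_j(\tau).$$
This expression is strictly increasing in $\tau$. It equals $\frac12$ along a smooth curve $\tau=\tau(z)$ with $\tau(z_G)=0$ and
$$\tau'(z_G)=-\frac2{1+\sum_{j\in J_G}v_j'(0)}<-1.$$
For $z$ slightly larger than $z_G$ we therefore have $f(z)=z+\tau(z)<z_G$, and $f(z_G)=z_G$ by continuity. At the right endpoint of $G$, the value of $f$ exceeds $z_G$, by (3.10). Consequently $f$ has a local minimum in $G$.

Every gap thus contains a Clarke critical point. Every neighborhood of a point of $K$ contains a gap, and $\operatorname{Crit}f$ is closed. Hence $K\subset\operatorname{Crit}f$, and (3.10) gives $K\subset f(\operatorname{Crit}f)$. □

### 3.3 Proof of Proposition 3

For (i) and (ii), suppose that $\psi$ takes values in $[-\frac1{20},0]$ and vanishes outside a subset of $\mathcal O$ of measure less than $\frac1{20}$. Suppose also that the function $F(\tau)=\mathcal L\{\psi\le\tau\}$ has jumps at a dense subset of $(-\frac1{20},0)$. Let $f$ be the median of $\Lambda+\psi$, which is $1$-Lipschitz. For $\tau\in(-\frac1{20},0)$, formula (3.9) gives
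$$f(z)=z+\tau\qquad\text{whenever }F(\tau^-)\le-2z-\tau\le F(\tau).$$
Each jump of $F$ therefore produces an interval on which $f'=1$.

The total increase of $F$ on $(-\frac1{20},0)$ is less than $\frac1{20}$. Hence $F'$ exists and is less than $1$ on a set $A$ of positive measure. Put $z(\tau)=-\frac12(\tau+F(\tau))$, so that $f(z(\tau))=\frac12(\tau-F(\tau))$. For $\tau\in A$,
$$\lim_{\tau'\to\tau}\frac{f(z(\tau'))-f(z(\tau))}{z(\tau')-z(\tau)}=-\frac{1-F'(\tau)}{1+F'(\tau)}<0.$$
Thus $\partial^Cf(z(\tau))$ contains a negative number. It also contains $1$, because the intervals above accumulate at $z(\tau)$. So $z(\tau)$ is critical. The function $\tau-F(\tau)$ has a nonzero derivative on $A$, so the image of $A$ is not null. It remains to construct $\psi$.

(i) We use a construction of Whitney type [15]. Fix an integer $b>2^{\ell-1}$ and put $N=b^\ell$. Start with a small cube in $\mathcal O$. At each stage divide every cube into $N$ equal cubes, and keep in each of them the concentric cube of half the side. Label these children $0,\dots,N-1$. For each cube $B$ so obtained, let $e(B)$ be its label, and let $\beta_B$ be a rescaled copy of a fixed bump function with values in $[0,1]$, equal to $1$ on $B$ and supported in the concentric cube $\frac32B$. Set
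$$\psi=-\frac1{20}\sum_{j\ge1}N^{-j}\sum_{B\text{ of generation }j}e(B)\,\beta_B.$$
The $j$-th term has $C^{\ell-1}$ norm at most $C(2^{\ell-1}/b)^j$, so $\psi\in C^{\ell-1}$. In each cube, $\psi$ is constant outside the supports attached to the children. In this way $-20\psi$ takes every value of $[0,1)$ with a finite expansion in base $N$ on a set of positive measure, as required.

(ii) Take $\ell=1$ and work on the open interval $(0,1)$. Choose a smooth $\psi:(0,1)\to[-\frac1{20},0]$ that vanishes on $(0,0.99]$ and is constant on each of a sequence of intervals accumulating only at $1$, with a dense sequence of values. Composition with the Gaussian distribution function transfers this example to $\mathbb R$.

(iii) Let $K\subset(-\frac14,\frac14)$ be a Cantor set of positive measure. Add a small bump to $z/4$ in each gap of $K$, to obtain a $\frac12$-Lipschitz function $f_0$ which is smooth off $K$, equals $z/4$ outside the gaps, and has a critical point in every gap. Then $K/4\subset f_0(\operatorname{Crit}f_0)$.

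The maps $a_\pm(z)=z\pm f_0(z)$ are increasing homeomorphisms of $\mathbb R$, and local diffeomorphisms off $K$. Choose smooth nondecreasing functions $W_j$ such that each $W_j'$ has compact support in $\mathbb R\setminus K$, and such that the sets $\{W_j'>0\}$ cover $\mathbb R\setminus K$. Each $W_j\circ a_\pm^{-1}$ is smooth. For sufficiently small $\epsilon_j>0$, the functions
$$W_\pm=\sum_j\epsilon_j\,W_j\circ a_\pm^{-1}$$
are therefore smooth and strictly increasing.

Let $\mu$ be a probability measure on $[-3,3]$ whose density is smooth, is positive on $(-1,1)$, and equals $cW_\pm'(q\mp2)$ for $|q\mp2|\le1$, where $c>0$. It has full support. Let $\phi(z,q)=g(q-z)$, where $g$ is smooth, $g(t)=|t|-2$ for $|t|\ge1$, and $g\le-1$ on $[-1,1]$. For $|z|+|r|<1$,
$$\mu\{\phi(z,\cdot)\le r\}=\mu\big([-2+z-r,\ 2+z+r]\big)=\alpha+c\big(W_+(z+r)-W_-(z-r)\big)$$
with a constant $\alpha$. This expression is strictly increasing in $r$ and equals $\alpha$ at $r=f_0(z)$. Hence $\alpha\in(0,1)$ and $Q_\alpha[\phi]=f_0$ on $(-\frac14,\frac14)$. □

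## 4 Applications in Optimization

Let $\mathcal N$, $\mu$, $\phi^i$ and $\alpha_i$ satisfy the assumptions of Theorem 1 with $k=k(n,\ell,\frac12)$. We now allow any number $p$ of functions. For $r\in\mathbb R^p$ and a locally Lipschitz $g:\mathbb R^n\to\mathbb R$, consider the program with individual chance constraints
$$(\mathcal P_r)\qquad\min\ g(z)\quad\text{subject to}\quad\mu\{\phi^i(z,\cdot)\le r_i\}\ge\alpha_i,\quad i=1,\dots,p.$$
With $f^i=Q_{\alpha_i}[\phi^i]$, the constraints read $f^i(z)\le r_i$. Let $I(z)=\{i:f^i(z)=r_i\}$ be the set of active indices.

The *regular part* of the level set $\{\phi^i(z,\cdot)=f^i(z)\}$ consists of its points outside $\partial\mathcal N$ at which $\nabla_q\phi^i\neq0$. It carries the Gelfand–Leray measure, which equals $w\,d\mathcal H^{\ell-1}/\|\nabla_q\phi^i\|$ in any chart where $\mu$ has density $w$. Let $\Pi^i(z)$ be the set of probability measures on the level set whose restriction to the regular part is a nonnegative multiple of this measure.

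The passage from a Sard theorem to generic optimality conditions follows [13] and [2, Section 4].

**Proposition 8** (Generic optimality conditions for $(\mathcal P_r)$). *Under the above assumptions, there is a null set of parameters $r\in\mathbb R^p$, independent of $g$, outside which the following hold.*

(i) *At every feasible point $z$, any vectors $\zeta_i\in\partial^Cf^i(z)$, $i\in I(z)$, are linearly independent.*

(ii) *For every local solution $\bar z$ there are $\lambda_i\ge0$ and $\pi^i\in\Pi^i(\bar z)$, $i\in I(\bar z)$, such that*
$$0\in\partial^Cg(\bar z)+\sum_{i\in I(\bar z)}\lambda_i\int\nabla_z\phi^i(\bar z,q)\,d\pi^i(q).$$

**Proof.** For nonempty $I\subset\{1,\dots,p\}$, put $f^I=(f^i)_{i\in I}$. The set $f^I(\widetilde{\operatorname{Crit}}f^I)$ is null. This was proved in Section 3.1 for $|I|\le n$, and for $|I|>n$ the whole image of $f^I$ is null. By Fubini's theorem, almost every $r$ satisfies $(r_i)_{i\in I}\notin f^I(\widetilde{\operatorname{Crit}}f^I)$ for all $I$. This gives (i).

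For such $r$, the multiplier of $g$ in Clarke's multiplier rule [5, Theorem 6.1.1] cannot vanish. To obtain (ii), it remains to show that
$$\partial^Cf^i(z)\subset\Big\{\int\nabla_z\phi^i(z,\cdot)\,d\pi:\ \pi\in\Pi^i(z)\Big\}.\tag{4.1}$$
Take the measures $\pi_c$ of Lemma 5, and put $\pi=\sum_c(\chi_c)_*\pi_c$. Apply (b) to fields supported near a regular point. By (c) and the divergence theorem, $\pi$ equals $\kappa$ times the Gelfand–Leray measure on the regular part. (If $\kappa=0$, this follows from (b) alone.) The elements of $\Pi^i(z)$ for which the multiple can be taken in $[0,C_0]$ form a convex, weakly compact set. Since (a) holds for every direction $e$, the separation theorem gives (4.1). □

By Theorem 2, assertion (i) has no counterpart for joint chance constraints, even for $C^\infty$ data. That example concerns the constraint qualification only. We do not claim that the optimality conditions themselves fail in it.
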